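\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Spatially Inhomogeneous Diffusion Inference:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

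\begin{document}
\maketitle

\begin{abstract}
Recovering the coefficients of a $d$-dimensional diffusion
\[
  \mathrm{d}x_t=b(x_t)\dd t+\Sigma(x_t)\dd w_t
\]
from $N$ snapshots of one trajectory, taken at spacing $\tau$, is a basic
problem of statistics with dependent data. Ren, Lu, Ying and Rotskoff state
convergence rates for neural least squares estimators of $s$-H\"older $b$ and
$D=\Sigma\Sigma^\top/2$ on the torus. We give a short analysis by successive
conditioning, with no mixing coefficients, coupling, Rademacher complexity or
self-normalized inequalities. It proves their drift bound in every dimension.
It proves their diffusion bound without restriction for $d\le2$, and for
$d\ge3$ when $N\tau^{d/2}\gtrsim\log(N\tau)$. Outside this range it gives an
explicit additional term. The diffusion bound cannot be proved in its stated
generality: we show that for $d>2s+2$ it fails for every estimator.
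\end{abstract}

\section{Introduction}

Particles in a cell, asset prices and many other noisy systems are modeled by
stochastic differential equations whose noise level changes from place to
place. Often only one trajectory is available, recorded at spacing $\tau$ up to
a horizon $T=N\tau$. Such data reveal the two coefficients at different speeds.
Information about the drift grows with $T$, whereas each of the $N$ increments
is informative about the diffusion tensor at its starting point.

Ren, Lu, Ying and Rotskoff~\cite{RLYR} fit both coefficients by least squares
over sparse ReLU networks. Their main result~\cite[Theorems 3 and 4]{RLYR}
states that the squared errors under the stationary law satisfy
\begin{align}
  \E\,\cL^b(\hat b)&\lesssim T^{-\frac{2s}{2s+d}}\log^3T+\tau,
  \label{eq:B}\\
  \E\,\cL^D(\hat D)&\lesssim N^{-\frac{2s}{2s+d}}\log^3N+\tau+\frac{\log^2N}{T}.
  \label{eq:D}
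\end{align}
The hard step in~\eqref{eq:D} is to pass from the error at the observed points
to the error on the whole torus while keeping $N$, rather than $T$, as the
sample size. In~\cite{RLYR} this is done by comparing subsequences of the data
with independent samples, and that argument has a gap
(Remark~\ref{rem:gap}).

We instead replace each observation by its conditional law given an earlier
one. The empirical measure then becomes a random density $\hat\pi$, and it
suffices to show that $\hat\pi(y)$ is rarely small at one fixed point $y$. The
network class plays no part in that question, so its complexity is not
multiplied by the number of observations per mixing time.

\subsection{Contribution}

\begin{itemize}
\item We prove~\eqref{eq:B} in every dimension and~\eqref{eq:D} for $d\le2$,
for the estimators of~\cite{RLYR} and under its assumptions. The initial law is
arbitrary, and no relation between $N$ and $\tau$ is imposed.
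\item For $d\ge3$ the same proof gives~\eqref{eq:D} with one more term, which
is absorbed when $N\tau^{d/2}\gtrsim\log T$. If $d\le4$ or $4s>d(d-2)$, the
term can always be absorbed by choosing a smaller network, which still obeys
the size bounds of~\cite{RLYR}.
\item We show that~\eqref{eq:D} is false when $d>2s+2$, for example when $s=2$
and $d=7$. No estimator satisfies it, even if the constant may depend on the
true coefficients.
\end{itemize}
Thus we do not prove~\eqref{eq:D} in its full stated generality, and no such
proof exists. One case remains undecided: full-size networks with
$3\le d\le2s+2$, at time steps so small that the additional term dominates.

Besides textbook stochastic calculus, the proofs use two published inputs.
These are the approximation and entropy bounds for networks, which~\cite{RLYR}
also uses, and the classical Gaussian bounds on transition densities. No lemma
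of~\cite{RLYR} is used.

\subsection{Related Works}

\paragraph{Inference of diffusion processes from data}
Treating squared increments as regression labels with martingale noise and a
small remainder is standard; see~\cite{CGR}. Hoffmann and Ray~\cite{HR} obtain
the rate $N^{-2s/(2s+d)}$ for a scalar diffusivity in any dimension, under
conditions linking smoothness and sampling frequency. For $d\ge3$, a Brownian
path on the torus leaves holes of typical size $T^{-1/(d-2)}$~\cite{GdH}. Our
counterexample hides perturbations in such holes. It combines Assouad's
sign-flipping argument~\cite{Tsy} with the multiscale construction and Fatou
argument used for individual lower rates~\cite[Chapter 3]{GKKW}.

\paragraph{Theoretical guarantees for neural estimators}
The network bounds are due to Schmidt-Hieber~\cite{SH}. Oga and
Koike~\cite{OK} prove a drift bound like~\eqref{eq:B}, with $\log^4T$, using
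$\beta$-mixing, coupling and a self-normalized inequality. Gloter and
Yoshida~\cite{GY} also study deep learning of diffusion coefficients.

The closest work to ours is that of Ribordy~\cite{Rib}, on independent paths
and networks with bounded derivatives. There the moments of occupation
functionals are bounded through the Markov property and the Gaussian upper
bound, and Bernstein's inequality is applied across paths to each function in a
net. That paper already finds an extra term for $d\ge3$, and its Theorem~3.4
shows that the number of paths then limits the accuracy of every estimator. Our
Theorem~\ref{thm:lower} is a single-trajectory counterpart with one fixed true
coefficient. Our upper bound needs neither independent paths nor derivative
bounds, and it uses only two moments of an occupation functional.

\paragraph{Learning from dependent data}
That least squares needs only a one-sided comparison of norms is an idea of
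Mendelson~\cite{Men}, developed for time series in~\cite{Sim,ZT}. Our bound at
the observed points is a version of the offset argument of~\cite{LRS}, whose
martingale form with chaining appears in~\cite{ZSM}. Comparing a nonnegative
adapted sum with the sum of its conditional means goes back at least to
Freedman~\cite{Fre}. The second moment computation is Kac's method;
see~\cite{DR} for its use with diffusions. What we add is the use of the last
two devices in succession, through $\hat\pi$.

\paragraph{Notations}
Let $\Omega=[0,1)^d$, identified with the torus $\R^d/\Z^d$, and let
$\|\cdot\|_\infty$ be the supremum norm on $\Omega$. The H\"older ball
$\cC^s(M)$ consists of the functions $f$ with
\[
 \sum_{|\alpha|<s}\|\partial^\alpha f\|_\infty+
 \sum_{|\alpha|=\lceil s\rceil-1}\sup_{x\ne y}
 \frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|_\infty^{s-|\alpha|}}\le M .
\]
The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only
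on $d,s,M$, the ellipticity constant and the constants in the choice of
architecture.

\section{Problem Setting}

Let $w$ be an $r$-dimensional Brownian motion, let $x_0$ be independent of $w$,
and let
\begin{equation}\label{eq:sde}
  \mathrm{d}x_t=b(x_t)\dd t+\Sigma(x_t)\dd w_t,\qquad D=\tfrac12\Sigma\Sigma^\top .
\end{equation}
The hypotheses are those of~\cite{RLYR}.

\begin{assumption}[Periodicity, smoothness, ellipticity]\label{ass:model}
The entries of $b$, $\Sigma$ and $D$ are $\Z^d$-periodic and belong to
$\cC^s(M)$ with $s\ge2$. Moreover $D\succeq\kappa I$ for some $\kappa>0$.
\end{assumption}

We observe $x_0,x_\tau,\dots,x_{N\tau}$, where $\tau\le1$ and $T=N\tau\ge2$.
The last condition only keeps $\log T$ away from zero. Write $X_k\in\Omega$ for
$x_{k\tau}$ modulo $\Z^d$, and $\Delta_k=x_{(k+1)\tau}-x_{k\tau}$. Let $\cF_k$
be generated by $x_0$ and $(w_t)_{t\le k\tau}$, and put
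$\E_k=\E[\,\cdot\mid\cF_k]$. For sequences we use
\[
  \langle u,u'\rangle_N=\frac1N\sum_{k=0}^{N-1}u_ku'_k,\qquad
  \|u\|_N^2=\langle u,u\rangle_N,
\]
where a function $g$ on $\Omega$ stands for the sequence $(g(X_k))_k$.

\section{Spatially Inhomogeneous Diffusion Estimator}

\subsection{Neural Estimators}

Given a class $\fG$ of real functions on $\Omega$, Algorithm~1 of~\cite{RLYR}
solves two least squares problems. Both separate into entries:
\begin{enumerate}
\item $\hat b_i$ minimizes $\|Y-g\|_N^2$ over $g\in\fG$, with labels
$Y_k=\Delta_k^i/\tau$;
\item $\hat D_{ij}$ minimizes $\|Y-g\|_N^2$ over $g\in\fG$, with labels
$Y_k=\frac1{2\tau}\bigl(\Delta_k^i-\tau\hat b_i(X_k)\bigr)
\bigl(\Delta_k^j-\tau\hat b_j(X_k)\bigr)$.
\end{enumerate}
Any measurable choice of minimizers is allowed, and the two steps may use
different classes.

Let $\fN(L,\bp,S,M)$ be the class of ReLU networks $g$ with $L$ hidden layers,
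widths $\bp=(p_0,\dots,p_{L+1})$ where $p_0=d$ and $p_{L+1}=1$, at most $S$
nonzero parameters, all parameters in $[-1,1]$, and $\|g\|_\infty\le M$.

\begin{lemma}[{\cite[Theorem 5 and Lemma 5]{SH}}]\label{lem:SH}
\leavevmode
\begin{enumerate}
\item[(i)] Let $m\ge1$ and $K\ge(s+1)^d\vee(M+1)e^d$ be integers. Take
$L=8+(m+5)(1+\lceil\log_2(d\vee s)\rceil)$, hidden widths
$6(d+\lceil s\rceil)K$, and $S=\lfloor141(d+s+1)^{3+d}K(m+6)\rfloor$. Then
every $g\in\cC^s(M)$ is within $C(K2^{-m}+K^{-s/d})$ of an element of
$\fN(L,\bp,S,\infty)$ in the norm $\|\cdot\|_\infty$.
\item[(ii)] For any architecture, the logarithm of the $\rho$-covering number
of $\fN(L,\bp,S,\infty)$ in $\|\cdot\|_\infty$ is at most
$(S+1)\log\bigl(2\rho^{-1}(L+1)\prod_{i=0}^{L+1}(p_i+1)^2\bigr)$.
\end{enumerate}
\end{lemma}

\begin{definition}[Networks of size $K$]
For an integer $K\ge2$, $\fG_K$ denotes any class $\fN(L,\bp,S,M)$ with
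\begin{equation}\label{eq:size}
  L\lesssim\log K,\qquad\|\bp\|_\infty\lesssim K,\qquad S\lesssim K\log K
\end{equation}
that approximates every element of $\cC^s(M)$ uniformly to within $CK^{-s/d}$.
\end{definition}

The approximation requirement is tacit in the statements of~\cite{RLYR}, whose
proofs choose the architecture by Lemma~\ref{lem:SH}(i). To meet it, take
$m=\lceil(1+s/d)\log_2K\rceil$ and multiply the last layer of the approximant
$\bar g$ by $M/(M\vee\|\bar g\|_\infty)$, which at most doubles the error. For
$K$ below the threshold in (i), the zero network suffices.

Throughout, put
\[
  \eps=K^{-s/d},\qquad H=K\log^3K .
\]
By Lemma~\ref{lem:SH}(ii) and~\eqref{eq:size}, for each $j\ge0$ the class
$\fG_K$ contains a $2^{-j}\eps$-net $\fG^{(j)}$ with
\begin{equation}\label{eq:nets}
  \log|\fG^{(j)}|\lesssim K\log K\,(\log^2K+j)\lesssim(j+1)H .
\end{equation}

\subsection{Ergodicity}

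We use ergodicity only through two bounds on the transition density
$q_t(x,y)$ of the process on the torus.

\begin{proposition}\label{prop:heat}
There are constants $c_0,C_0>0$ such that, for all $x,y\in\Omega$,
\[
  q_t(x,y)\le C_0(t\wedge1)^{-d/2}\quad(t>0),\qquad\qquad
  q_t(x,y)\ge c_0\quad(t\ge1).
\]
There is a unique stationary law $\Pi$, and its density lies in $[c_0,C_0]$.
\end{proposition}

\begin{proof}
Replacing $\Sigma$ by the Lipschitz matrix $(2D)^{1/2}$ does not change the law
of the process. A uniformly elliptic diffusion on $\R^d$ with bounded H\"older
coefficients has a continuous transition density $\Gamma_t$ with
\[
  C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le\Gamma_t(x,y)\le
  Ct^{-d/2}e^{-|x-y|^2/(Ct)},\qquad0<t\le1;
\]
see~\cite[(1.2) and Theorem 1.2]{MPZ}. Summing over $y+\Z^d$ gives the claims
for $t\le1$. For $t>1$, $q_t(x,\cdot)$ is a mixture of the densities
$q_1(z,\cdot)$. The same is true of $\Pi$, which exists and is unique by
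Doeblin's theorem.
\end{proof}

\subsection{Convergence Guarantee}\label{sec:guarantee}

The population losses are
\[
  \cL^b(\hat b)=\int_\Omega|\hat b-b|^2\dd\Pi,\qquad
  \cL^D(\hat D)=\int_\Omega\|\hat D-D\|_F^2\dd\Pi .
\]
Assumption~\ref{ass:model} is in force in both of the following theorems.

\begin{theorem}[Upper bound for drift estimation]\label{thm:drift}
Let $\fG=\fG_K$ with $K\asymp T^{\frac d{2s+d}}$. Then~\eqref{eq:B} holds in
every dimension.
\end{theorem}

\begin{theorem}[Upper bound for diffusion estimation]\label{thm:diffusion}
Let $\fG=\fG_K$ with $K\asymp N^{\frac d{2s+d}}$.
\begin{enumerate}
\item[(a)] If $d\le2$, then~\eqref{eq:D} holds, even with $\log N$ in place of
$\log^2N$.
\item[(b)] If $d\ge3$, then with $\tau_*=(\log T/T)^{2/(d-2)}$,
\[
  \E\,\cL^D(\hat D)\lesssim
  \Bigl(1+\frac{\tau_*}{\tau}\Bigr)N^{-\frac{2s}{2s+d}}\log^3N+\tau+\frac1T .
\]
In particular,~\eqref{eq:D} holds if $\tau\gtrsim\tau_*$, that is, if
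$N\tau^{d/2}\gtrsim\log T$.
\item[(c)] Suppose that $d\in\{3,4\}$, or that $d\ge5$ and $4s>d(d-2)$.
Then~\eqref{eq:D} holds for all $N$ and $\tau$ if $\fG_K$ is replaced by
$\fG_{K'}$, where $K'=K\wedge\lceil(T/\log^2T)^{d/(2s)}\rceil$. This class
still satisfies~\eqref{eq:size}.
\end{enumerate}
\end{theorem}

\begin{remark}
The statements in~\cite{RLYR} bound expectations but also carry the words
``with high probability''. We bound the unconditional expectations. This
implies the same bounds for the expectations restricted to any event. By
Markov's inequality it also bounds the losses with probability $1-\delta$, at
the cost of a factor $1/\delta$. The counterexample in
Section~\ref{sec:counter} holds with probability bounded away from zero, so it
applies to each of these readings.
\end{remark}

\begin{remark}[The gap in the original proof]\label{rem:gap}
The proof of~\cite[Theorem 6]{RLYR} applies a local Rademacher inequality to
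subsequences of length $n$, later chosen as $n\asymp T/\log N$. The fixed point
$r^*$ inserted there is the one for $N$ independent samples, whereas the
inequality requires the one for $n$ samples. Up to logarithms, this changes the
complexity term from $K/N$ to $K/T$. That argument therefore does not
give~\eqref{eq:D}, even for $d\le2$.
\end{remark}

\subsection{Proof Sketch}\label{sec:sketch}

Here we state the three steps; their complete proofs are in
Appendix~\ref{app:general}. The first concerns only the trajectory. For
$0<t\le1$ define
\[
  V(t)=1+\int_t^1u^{-d/2}\dd u .
\]

\begin{theorem}[From the sample to the torus]\label{thm:transfer}
Let $\fF$ be a finite family of measurable functions $\Omega\to[0,1]$, and let
$\hat f$ be any random element of $\fF$. For every $t\in[\tau,1]$,
\[
  \E\int_\Omega\hat f(y)\dd y\lesssim
  \E\,\frac1N\sum_{k=0}^{N-1}\hat f(X_k)+\frac tT\log|\fF|+e^{-cT/V(t)} .
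\]
\end{theorem}

The parameter $t$ is the time lag at which we condition. The choice $t=\tau$
gives the complexity term $N^{-1}\log|\fF|$ of independent data. For $d\le2$
this choice is always affordable, because $V(\tau)\lesssim\log N$. For $d\ge3$
the function $V$ grows like a power as $t\to0$, which leads to the threshold
$\tau_*$.

The second step treats both estimators as regressions. Let $g^0\in\cC^s(M)$,
and let $\hat g$ minimize $\|Y-g\|_N^2$ over $\fG_K$ for labels of the
following kind.

\begin{assumption}[Bias and noise]\label{ass:noise}
We have $Y_k=g^0(X_k)+A_k+\xi_k$, where $\E A_k^2\lesssim\tau$ and $\xi_k$ is
$\cF_{k+1}$-measurable. For some number $v\ge1$,
\[
  \E_ke^{u\xi_k}\le e^{vu^2}
  \qquad\text{for all $\cF_k$-measurable $u$ with $|u|\le1/v$.}
\]
\end{assumption}

The bias $A_k$ need not be adapted. It can therefore absorb the plug-in drift
$\hat b$, which depends on the whole sample.

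\begin{theorem}[Error at the observed points]\label{thm:oracle}
Under Assumption~\ref{ass:noise},
$\E\|\hat g-g^0\|_N^2\lesssim\eps^2+\tau+vH/N$.
\end{theorem}

Combining the two steps gives a bound valid for every network size.

\begin{theorem}\label{thm:master}
Under Assumptions~\ref{ass:model} and~\ref{ass:noise}, for all $K\ge2$ and
$t\in[\tau,1]$,
\[
  \E\int_\Omega(\hat g-g^0)^2\dd\Pi\lesssim
  K^{-2s/d}+\tau+\Bigl(\frac vN+\frac tT\Bigr)K\log^3K+e^{-cT/V(t)} .
\]
\end{theorem}

In Appendix~\ref{app:main} we check that $v\asymp1/\tau$ is admissible for the
drift and $v\asymp1$ for the diffusion tensor. Theorems~\ref{thm:drift}
and~\ref{thm:diffusion} then follow by choosing $t$.

\section{A Counterexample}\label{sec:counter}

Sampling more often reveals nothing about places that the trajectory never
visits. In high dimension these places contribute more than $\log^2N/T$ to the
loss.

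\begin{theorem}\label{thm:lower}
Let $s\ge2$, $d>2s+2$ and $\frac{2s}{d-2}<\gamma<1$. There are $M,\kappa,c>0$
and horizons $T_j\to\infty$, depending only on $s,d,\gamma$, with the following
property. For every sequence of estimators $\hat D_j$ based on the whole path
$(x_t)_{t\le T_j}$, there is a single model satisfying
Assumption~\ref{ass:model}, with $b=0$ and $x_0\sim\Pi$, for which
\[
  \Prob\bigl(\cL^D(\hat D_j)\ge c\,T_j^{-\gamma}\bigr)\ge c
  \qquad\text{for infinitely many }j .
\]
\end{theorem}

For $T=T_j$ and $N=\lceil T^{1+d/(2s)}\rceil$ we have $\tau\le1/T$. The right
side of~\eqref{eq:D} is then $O(T^{-1}\log^3T)=o(T^{-\gamma})$,
so~\eqref{eq:D} fails.

\begin{proof}
\emph{The models.} Put $\alpha=\gamma(d-2)/2>s$, and fix a nonzero
$\psi\in C_c^\infty((0,1)^d)$. Let $\cQ_j$ be the set of closed dyadic cubes of
side $\delta_j=2^{-j}$ in the torus, and let $\psi_Q$ be $\psi$ with its
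argument rescaled to $Q$. For signs $\theta=(\theta_Q)$ define
\[
  \sigma_\theta=1+\eta\sum_{j\ge1}\delta_j^\alpha\sum_{Q\in\cQ_j}\theta_Q\psi_Q,
  \qquad\Sigma_\theta=\sigma_\theta I,\qquad D_\theta=\tfrac12\sigma_\theta^2I .
\]
The bumps of one level have disjoint supports, so level $j$ has H\"older norm
$O(\delta_j^{\alpha-s})$, which is summable. For small $\eta>0$ we thus have
$\frac12\le\sigma_\theta\le2$, and Assumption~\ref{ass:model} holds with $M$
and $\kappa$ independent of $\theta$. Take the signs independent and uniform,
and for now take $x_0$ uniform on $\Omega$. Solve~\eqref{eq:sde} for all
$\theta$ with the same $(x_0,w)$, independent of $\theta$.

\emph{On average, at least half of the cubes are missed.} Let $R$ be the
largest displacement of the path during a given time interval of length
$\delta_j^2$. The Burkholder--Davis--Gundy inequality gives
$\E R^d\lesssim\delta_j^d$. During this interval the path meets at most
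$(2R/\delta_j+2)^d$ cubes of $\cQ_j$. Hence the expected number of cubes met up
to a time $T\ge1$ is at most $C_*T\delta_j^{-2}$ for a constant $C_*$. Set
$T_j=\delta_j^{2-d}/(2C_*)$, which exceeds $1$ for large $j$. For $Q\in\cQ_j$,
let $E_Q$ be the event that the path avoids $Q$ up to time $T_j$. Since
$|\cQ_j|=\delta_j^{-d}$, the average of $\Prob(E_Q)$ over $\cQ_j$ is at least
$\frac12$.

\emph{The sign of a missed cube cannot be learned.} Let $\theta'$ be $\theta$
with $\theta_Q$ reversed. The two coefficients are Lipschitz and agree outside
$Q$, so the two solutions coincide until they reach $Q$. Reversing $\theta_Q$
therefore preserves the probability measure and the event $E_Q$, and on $E_Q$
it leaves $\hat D_j$ unchanged. On the other hand,
$\sigma_\theta+\sigma_{\theta'}\ge1$ gives
\[
  \|D_\theta-D_{\theta'}\|_{L^2(Q)}\ge
  \eta\|\psi\|_{L^2}\,\delta_j^{\alpha+d/2}=:2e_j .
\]
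Call $Q$ \emph{bad} if $\|\hat D_j-D_\theta\|_{L^2(Q)}\ge e_j$. On $E_Q$, the
triangle inequality makes $Q$ bad for at least one of $\theta$ and $\theta'$.
Thus $\Prob(Q\text{ is bad})\ge\frac12\Prob(E_Q)$. The fraction $Z_j\in[0,1]$
of bad cubes in $\cQ_j$ then has mean at least $\frac14$, and so
$\Prob(Z_j\ge\frac18)\ge\frac18$.

\emph{Fixing one model.} By the reverse Fatou lemma,
$\E\limsup_j\Prob(Z_j\ge\frac18\mid\theta)\ge\frac18$. We can therefore fix
$\theta$ with $\Prob(Z_j\ge\frac18\mid\theta)\ge\frac19$ for infinitely many
$j$. Its stationary density is at least $c_0$, so these probabilities remain at
least $c_0/9$ when $x_0\sim\Pi$. Finally, $Z_j\ge\frac18$ implies
\[
  \cL^D(\hat D_j)\ge\tfrac18c_0\,\delta_j^{-d}e_j^2
  \asymp\delta_j^{2\alpha}\asymp T_j^{-\gamma}.\qedhere
\]
\end{proof}

\section{Conclusion}

The rates for neural least squares along one diffusion path follow from
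successive conditioning and two bounds on the transition density. The argument
separates the complexity of the networks from the question of where the path
has been. In dimensions one and two, the second question costs at most
$\log N/T$. In higher dimensions it introduces the time scale $\tau_*$, and for
$d>2s+2$ it rules out~\eqref{eq:D} altogether. It remains open whether exact
minimizers over full-size networks satisfy~\eqref{eq:D} for all
$\tau\ll\tau_*$ when $3\le d\le2s+2$.

\begin{thebibliography}{99}
\bibitem{Fre} D.~Freedman. Another note on the Borel--Cantelli lemma and the
strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.}
1, 1973.
\end{thebibliography}

\appendix

\section{Detailed Proofs of Section~\ref{sec:sketch}}\label{app:general}

We use two elementary inequalities. For a finite family $(Z_a)_{a\in I}$,
Jensen's inequality and $e^{\max_aZ_a}\le\sum_ae^{Z_a}$ give
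\begin{equation}\label{eq:max}
  \E e^{Z_a}\le1\ \text{ for all }a\in I
  \quad\Longrightarrow\quad\E\max_{a\in I}Z_a\le\log|I| .
\end{equation}
For bounded $Z\ge0$, the bounds $e^{-Z}\le1-Z+Z^2/2$ and $1+z\le e^z$ give
\begin{equation}\label{eq:lap}
  \E_ke^{-Z}\le\exp\bigl(-\E_kZ+\tfrac12\E_kZ^2\bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:transfer}}

We may assume $T\ge6$, since otherwise the last term of the bound is at least a
constant. Let $m=\lceil t/\tau\rceil$ and $l=\lceil1/\tau\rceil$, so that
$m\le l$, $t\le m\tau\le2t$ and $1\le l\tau\le2$. Define
\[
  \pi_k(y)=q_{m\tau}(X_k,y),\qquad
  \hat\pi(y)=\frac1N\sum_{0\le k<N-m}\pi_k(y).
\]
Thus $\pi_k$ is the conditional density of $X_{k+m}$ given $\cF_k$.

\paragraph{Step 1: replacing the sample by $\hat\pi$.}
Fix $f\in\fF$ and put $Z_k=\frac12\int f\pi_k-f(X_{k+m})$. This variable is
$\cF_{k+m}$-measurable, and $\E_ke^{Z_k}\le1$ by~\eqref{eq:lap} because
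$f^2\le f$. By successive conditioning, $\E\exp(\sum_kZ_k)\le1$ when $k<N-m$
runs over one residue class modulo $m$. Averaging over the $m$ classes and
using convexity, we get $\E\exp(\frac1m\sum_{k<N-m}Z_k)\le1$. Now
apply~\eqref{eq:max} over $f\in\fF$ and multiply by $2m/N\le4t/T$:
\begin{equation}\label{eq:step1}
  \E\int_\Omega\hat f\,\hat\pi\le
  \E\,\frac2N\sum_{k=0}^{N-1}\hat f(X_k)+\frac{4t}T\log|\fF| .
\end{equation}

\paragraph{Step 2: $\hat\pi(y)$ is rarely small.}
Fix $y$, let $n=\lfloor T/6\rfloor\ge T/12$, and set
\[
  B_i=\tau\sum_{k=(2i+1)l}^{(2i+2)l-1}\pi_k(y),\qquad0\le i<n .
\]
All these indices are below $N-m$, because $(2nl+m)\tau\le4n+2\le T$. Hence
$T\hat\pi(y)\ge\sum_iB_i$. The Chapman--Kolmogorov equation gives
\begin{equation}\label{eq:CK}
  \E_j\pi_k(y)=q_{(m+k-j)\tau}(X_j,y),\qquad j\le k .
\end{equation}
For $j=2il$ and $k$ in the $i$th block, the time in~\eqref{eq:CK} is at least
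$1$. Proposition~\ref{prop:heat} therefore yields
\[
  c_0\le\E_{2il}B_i\le2C_0 .
\]
Next, $B_i^2\le2\tau^2\sum_{j\le k}\pi_j(y)\pi_k(y)$, with $j$ and $k$ in the
block. Conditioning each term on $\cF_j$ and using~\eqref{eq:CK} again, we
obtain
\[
  \E_{2il}B_i^2\le2C_0\,\E_{2il}[B_i]\cdot
  \tau\sum_{a=0}^{l-1}\bigl((t+a\tau)\wedge1\bigr)^{-d/2}\le C_1V(t)
\]
for a constant $C_1$. Indeed, since $\tau\le t$, the Riemann sum is at most
$2^{d/2}\int_t^3(u\wedge1)^{-d/2}\dd u$.

With $\lambda=c_0/(C_1V(t))$, inequality~\eqref{eq:lap} now gives
$\E_{2il}e^{-\lambda B_i}\le e^{-\lambda c_0/2}$. Since $B_i$ is
$\cF_{2(i+1)l}$-measurable, successive conditioning and Markov's inequality
give
\begin{equation}\label{eq:step2}
  \Prob\Bigl(\hat\pi(y)<\frac{c_0}{48}\Bigr)\le
  \Prob\Bigl(\sum_{i<n}B_i\le\frac{c_0n}4\Bigr)\le
  e^{-\lambda c_0n/4}\le e^{-cT/V(t)} .
\end{equation}

To finish, note that $0\le\hat f\le1$ implies
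\[
  \hat f(y)\le\frac{48}{c_0}\,\hat f(y)\hat\pi(y)
  +\mathbf 1\Bigl\{\hat\pi(y)<\frac{c_0}{48}\Bigr\}.
\]
Integrate over $y$, take expectations, and insert~\eqref{eq:step1}
and~\eqref{eq:step2}. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Fix $\bar g\in\fG_K$ with $\|\bar g-g^0\|_\infty\lesssim\eps$, and put
$h=\hat g-\bar g$. Expanding $\|Y-\hat g\|_N^2\le\|Y-\bar g\|_N^2$ gives
\begin{equation}\label{eq:basic}
  \|h\|_N^2\le2\langle Y-\bar g,h\rangle_N
  \le2\langle\xi,h\rangle_N+\tfrac12\|h\|_N^2+2\|A+g^0-\bar g\|_N^2 .
\end{equation}
The last term has expectation $O(\tau+\eps^2)$, so it remains to bound the
noise term.

Let $\Lambda=16\vee2M$, and let $f$ be a fixed function with
$\|f\|_\infty\le\Lambda$. Assumption~\ref{ass:noise} with
$u=f(X_k)/(\Lambda v)$ and successive conditioning give
\begin{equation}\label{eq:offset}
  \E\exp\Bigl[\frac N{\Lambda v}
  \Bigl(\langle\xi,f\rangle_N-\frac1\Lambda\|f\|_N^2\Bigr)\Bigr]\le1 .
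\end{equation}
Let $\hat g_j$ be a point of $\fG^{(j)}$ nearest to $\hat g$. Then
\[
  h=\sum_{j\ge0}2^{-j}h_j,\qquad h_0=\hat g_0-\bar g,\qquad
  h_j=2^j(\hat g_j-\hat g_{j-1})\quad(j\ge1),
\]
where $\|h_0\|_\infty\le2M$ and $\|h_j\|_\infty\le3\eps\le3$ for $j\ge1$.
By~\eqref{eq:nets}, each $h_j$ lies in a deterministic family of at most
$e^{C(j+1)H}$ functions bounded by $\Lambda$. So~\eqref{eq:max}
and~\eqref{eq:offset} give
\[
  \E\langle\xi,h_j\rangle_N\le\tfrac1{16}\E\|h_j\|_N^2+C(j+1)\frac{vH}N .
\]
Sum these bounds with weights $2^{-j}$. This is legitimate because the $h_j$
are uniformly bounded and the $\xi_k$ are integrable. Since
$\|h_0\|_N^2\le2\|h\|_N^2+2\eps^2$, we obtain
\[
  \E\langle\xi,h\rangle_N\le\tfrac18\E\|h\|_N^2+C\Bigl(\eps^2+\frac{vH}N\Bigr).
\]
Inserting this in~\eqref{eq:basic} yields
$\frac14\E\|h\|_N^2\lesssim\eps^2+\tau+vH/N$. The theorem follows because
$\|\bar g-g^0\|_\infty\lesssim\eps$. \qed

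\subsection{Proof of Theorem~\ref{thm:master}}

Apply Theorem~\ref{thm:transfer} to
$\fF=\{(g-g^0)^2/(4M^2):g\in\fG^{(0)}\}$, for which $\log|\fF|\lesssim H$, and
to the element given by $g=\hat g_0$. We have
$\|\hat g-\hat g_0\|_\infty\le\eps$, and $\Pi$ has density at most $C_0$.
Hence
\[
  \E\int_\Omega(\hat g-g^0)^2\dd\Pi\lesssim
  \eps^2+\E\|\hat g-g^0\|_N^2+\frac{tH}T+e^{-cT/V(t)} .
\]
Theorem~\ref{thm:oracle} bounds the second term. \qed

\section{Detailed Proofs of Section~\ref{sec:guarantee}}\label{app:main}

Write $I_k=[k\tau,(k+1)\tau]$ and
$U_k=\tau^{-1/2}\int_{I_k}\Sigma(x_t)\dd w_t$. Each coordinate $U_k^i$ is the
final value of a continuous martingale that starts from zero at time $k\tau$
and has quadratic variation at most $2M$. Its exponential supermartingale gives
the first of the bounds
\begin{equation}\label{eq:U}
  \E_ke^{uU_k^i}\le e^{Mu^2},\qquad
  \E_k|U_k^i|^{2n}\le2\,n!\,(4M)^n\quad(n\ge1),
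\end{equation}
for bounded $\cF_k$-measurable $u$. The second follows by integrating the
resulting tail bound $2e^{-z^2/(4M)}$. By the It\^o isometry,
$\E|x_t-x_{k\tau}|^2\lesssim\tau$ for $t\in I_k$. Since $b$ and $D$ are
Lipschitz and periodic,
\begin{equation}\label{eq:lip}
  \E|b(x_t)-b(X_k)|^2+\E\|D(x_t)-D(X_k)\|_F^2\lesssim\tau,\qquad t\in I_k .
\end{equation}
It suffices to treat one entry of $b$ or $D$ at a time.

\subsection{Proof of Theorem~\ref{thm:drift}}

The labels are $\Delta_k^i/\tau=b_i(X_k)+A_k+\xi_k$, where
\[
  A_k=\frac1\tau\int_{I_k}\bigl(b_i(x_t)-b_i(X_k)\bigr)\dd t,\qquad
  \xi_k=\frac{U_k^i}{\sqrt\tau}.
\]
By~\eqref{eq:U} and~\eqref{eq:lip}, Assumption~\ref{ass:noise} holds with
$v=(1\vee M)/\tau$. Theorem~\ref{thm:master} with $t=1$ gives
\[
  \E\,\cL^b(\hat b)\lesssim K^{-2s/d}+\tau+\frac{K\log^3K}T+e^{-cT}.
\]
For $K\asymp T^{d/(2s+d)}$ this is~\eqref{eq:B}. \qed

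\subsection{Proof of Theorem~\ref{thm:diffusion}}

We have $\tau^{-1/2}(\Delta_k-\tau\hat b(X_k))=U_k+R_k$, where
$R_k=\tau^{-1/2}\int_{I_k}(b(x_t)-\hat b(X_k))\dd t$. The entries of $b$ and
$\hat b$ are bounded by $M$, so $|R_k^i|\le2M\sqrt\tau$ on every path. The
It\^o isometry gives
$\frac12\E_k[U_k^iU_k^j]=\frac1\tau\int_{I_k}\E_kD_{ij}(x_t)\dd t$. Hence the
labels are $D_{ij}(X_k)+A_k+\xi_k$, where
\begin{align*}
  \xi_k&=\tfrac12\bigl(U_k^iU_k^j-\E_k[U_k^iU_k^j]\bigr),\\
  A_k&=\tfrac12\bigl(U_k^iR_k^j+R_k^iU_k^j+R_k^iR_k^j\bigr)
  +\frac1\tau\int_{I_k}\E_k\bigl[D_{ij}(x_t)-D_{ij}(X_k)\bigr]\dd t .
\end{align*}
By~\eqref{eq:U} and~\eqref{eq:lip}, $\E A_k^2\lesssim\tau$. Also
$\E_k\xi_k=0$, and the Jensen and Cauchy--Schwarz inequalities give
$\E_k|\xi_k|^n\le\E_k|U_k^iU_k^j|^n\le2\,n!\,(4M)^n$. Therefore, for
$|u|\le1/(8M)$,
\[
  \E_ke^{u\xi_k}\le1+2\sum_{n\ge2}(4M|u|)^n\le1+64M^2u^2 .
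\]
So Assumption~\ref{ass:noise} holds with $v=1\vee64M^2$, and it remains to
choose $t$ in Theorem~\ref{thm:master}.

\paragraph{Part (a).}
Take $t=\tau$, so that $t/T=1/N$. For $d\le2$ we have
$V(\tau)\le1+\log(1/\tau)\lesssim\log N$. Using $e^{-z}\le1/z$, we get
\[
  \E\,\cL^D(\hat D)\lesssim K^{-2s/d}+\frac{K\log^3K}N+\tau+\frac{\log N}T .
\]
Now insert $K\asymp N^{d/(2s+d)}$.

\paragraph{Part (b).}
For $d\ge3$ we have $V(t)\lesssim t^{1-d/2}$. Hence there is a constant $C_2$
such that $e^{-cT/V(t)}\le1/T$ whenever $C_2\tau_*\le t\le1$. If
$C_2\tau_*\le1$, the choice $t=\tau\vee C_2\tau_*$ gives, for every $K\ge2$,
\begin{equation}\label{eq:allK}
  \E\,\cL^D(\hat D)\lesssim
  K^{-2s/d}+\Bigl(\frac1N+\frac{\tau_*}T\Bigr)K\log^3K+\tau+\frac1T .
\end{equation}
If $C_2\tau_*>1$, then $T$ is bounded by a constant, and~\eqref{eq:allK} holds
because the loss is bounded. Now insert $K\asymp N^{d/(2s+d)}$ and $T=N\tau$.

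\paragraph{Part (c).}
Apply~\eqref{eq:allK} with $K'$ in place of $K$. We have $2\le K'\le K$ and
$(K')^{-2s/d}\le K^{-2s/d}+\log^2T/T$. Since $T\le N$, every term except the
one containing $\tau_*$ is bounded by a constant times the right side
of~\eqref{eq:D}. For the remaining term,
\[
  \tau_*K'\log^3K'\lesssim
  T^{\frac d{2s}-\frac2{d-2}}\,(\log T)^{3-\frac ds+\frac2{d-2}} .
\]
The right side is bounded if $4s>d(d-2)$. Because $s\ge2$, the only other case
in (c) is $d=4$, $s=2$, where it equals $\log^2T$. In both cases the remaining
term is $O(\log^2N/T)$. \qed

\end{document}
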